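# Finding Splitters in Polynomial Time under Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**  We consider $k$ sinks, each of which announces an integer threshold between $0$ and $N$, and a black box that returns the resulting excess demands as integers of absolute value at most $M$. We assume only that raising one threshold neither lowers the demand at another sink nor raises the total demand. We give a deterministic algorithm, polynomial in $k$, $\log N$ and $\log M$, that finds a *splitter*: a mixture of neighbouring threshold vectors that balances every sink whose threshold is not at an end of its range.

Three problems are solved exactly as a consequence. The Hitchcock transportation problem is solved in polynomial time when each cost is a continuous, strictly increasing, piecewise linear function of the price of its sink; this includes envy-free rent division. The student-optimal stable matching of $n$ students to $k$ colleges with strict preferences is found in $\mathrm{poly}(k,\log n)$ parallel time with $n\cdot\mathrm{poly}(k,\log n)$ work. The train-routing problem ARRIVAL is in P.

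## 1 Introduction

Suppose that $n$ users share $k$ servers. User $j$ has a job of size $\omega_j$, and server $i$ must take a load of $\lambda_i$, where $\sum_j\omega_j=\sum_i\lambda_i$. The operator posts a toll $g_i$ on each server, and user $j$ goes wherever the cost $c_{ij}(g_i)$ is least. The operator wants tolls $g$ and an allocation $y\ge0$ satisfying

$$\sum_{j=1}^n y_{ij}=\lambda_i,\qquad \sum_{i=1}^k y_{ij}=\omega_j,\qquad \sum_{i=1}^k g_i=0, \tag{1}$$

$$y_{ij}>0\ \Longrightarrow\ c_{ij}(g_i)\le c_{hj}(g_h)\quad(h=1,\dots,k). \tag{2}$$

If $c_{ij}(g_i)=\alpha_{ij}+g_i$, these are the optimality conditions of the Hitchcock transportation problem. Tokuyama and Nakano [23] call the vector $-g$ a *splitter*. They find it by scaling in $O(k^2n\log^2n)$ time, and faster by random sampling when $n$ is large and the weights are comparable.

Their scaling algorithm needs this linear form of the costs. The comparison behind their sampling algorithm (Lemma 10 of [23]) rests on something weaker: a server that becomes less attractive loses users to the others and gains none. This remains true when users differ in their sensitivity to the tolls. It also remains true when there is no money, and $g_i$ is the admission cutoff of a college [2, 13]. We ask whether this property alone makes splitter finding tractable.

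Formally, let $v:\{0,\dots,N\}^k\to\mathbf Z^k$, where $v_i(P)$ is the demand at sink $i$ minus its capacity under the thresholds $P$. Let $M\ge1$ bound all $|v_i(P)|$. We call $v$ *monotone* if, whenever $P'$ is obtained from $P$ by raising the $i$-th coordinate,

$$v_h(P')\ge v_h(P)\quad(h\ne i), \tag{3}$$

$$\sum_{h=1}^k v_h(P')\le\sum_{h=1}^k v_h(P). \tag{4}$$

Condition (3) is the gross substitutes property [18], and (4) is the law of aggregate demand [17].

Polynomial algorithms are known when there is also convexity to exploit, as in markets with quasilinear utilities [20] and exchange economies [5]. A general monotone $v$ is not the gradient of any function. Ascending methods [13, 18] can take a number of steps proportional to $N$, and the Tarski fixed point algorithm of [3] uses a number of queries exponential in $k$.

The closest earlier work concerns fixed points of contractions. Extending [4], Haslebacher, Lill, Schnider and Weber [16] approximate the fixed point of an $\ell_1$-contraction with polynomially many queries. This is relevant because order-preserving maps that conserve mass are nonexpansive in $\ell_1$ [6]. However, their queries are centerpoints that they do not compute in polynomial time.

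In this paper, we find a splitter of any monotone $v$ in time polynomial in $k$, $\log N$ and $\log M$ (Theorem 5). If a unit rise of a threshold turns away at most one unit of demand, we also find the least thresholds at which no sink overflows (Theorem 8). We apply these theorems to three problems for which we know of no comparable earlier bound.

* **Stable matching.** The parallel algorithm of Feder, Megiddo and Plotkin [12] takes time sublinear in the input size, but still a power of it. For strict preferences we obtain time polynomial in the number of colleges and polylogarithmic in the number of students, with work nearly linear in the latter (Corollary 9).
* **ARRIVAL.** This problem is in $\mathrm{NP}\cap\mathrm{coNP}$ [9], has a $2^{O(\sqrt k\log k)}$ time algorithm on $k$ vertices [14], and reduces to $\ell_1$-contraction [15]. We solve it in polynomial time (Corollary 10).
* **Nonlinear tolls.** Markets of the type (1), (2) were studied by Demange and Gale [8]. For piecewise linear utilities, the algorithm of [10] is exponential in the number of items. For rent division, [1] gives an approximation scheme polynomial in $1/\varepsilon$ and places the exact problem in $\mathrm{PPAD}\cap\mathrm{PLS}$. We solve (1), (2) exactly in polynomial time for continuous, strictly increasing, piecewise linear costs with rational data (Theorem 11).

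The method is a bisection that never discards anything. We keep a coarse product grid and find a cell whose corners can be mixed to give zero excess. This cell need not contain the solution, but it must agree with the solution in at least one coordinate. We do not know which one, so we bisect all of its sides. The grid has exponentially many cells, but only polynomially many values on each axis, and that is all that the search for the next cell needs.

Our algorithms are weakly polynomial, and we have not optimized the exponents. They do not speed up the linear Hitchcock problem.

## 2 Geometric interpretation

For a vector $z$ and a set $S$ of indices, write $z(S)=\sum_{i\in S}z_i$. In the Hitchcock problem, a point on the boundary between two regions may have to be divided between them. For a black box, we express this division by mixing adjacent threshold vectors.

**Definition.** A *splitter* of $v$ is a probability distribution on points $Q\in\{0,\dots,N\}^k$, any two of which differ by at most one in each coordinate, such that for each $i$ one of the following holds:

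* $\mathbf E\,v_i(Q)=0$;
* $Q_i=0$ on the whole support and $\mathbf E\,v_i(Q)\le0$ (the *bottom case*);
* $Q_i=N$ on the whole support and $\mathbf E\,v_i(Q)\ge0$ (the *top case*).

We use the following standard comparison inequality.

**Lemma 1.** *Let $v$ be monotone. If $P'\ge P$ on $S$ and $P'\le P$ outside $S$, then $v(P')(S)\le v(P)(S)$.*

*Proof.* Move from $P$ to $P'$ one coordinate at a time. When a coordinate in $S$ is raised, the total does not increase, by (4), and the sum outside $S$ does not decrease, by (3). When a coordinate outside $S$ is lowered, no $v_i$ with $i\in S$ increases, by (3). □

We call $v$ *proper* if $N$ is a power of two, $v_i(P)\ge1$ whenever $P_i=0$, and $v_i(P)\le-1$ whenever $P_i=N$. For a proper function, the bottom and top cases cannot occur.

**Lemma 2.** *It suffices to find splitters of proper monotone functions. The reduction multiplies $N$ and $M$ by at most a constant.*

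*Proof.* Let $N'\ge N+2$ be the least such power of two. For $P\in\{-1,\dots,N'-1\}^k$, let $\bar P$ be the nearest point of $\{0,\dots,N\}^k$. Define $\tilde v_i(P)$ to be $v_i(\bar P)$, plus $M+1$ if $P_i<0$, and minus $M+1$ if $P_i>N$. After a shift of the coordinates, $\tilde v$ is proper and monotone.

Take a distribution on adjacent points with $\mathbf E\,\tilde v(Q)=0$. If some $Q_i<0$, then $\bar Q_i=0$ on the whole support and $\mathbf E\,v_i(\bar Q)\le0$. The case of some $Q_i>N$ is symmetric, and otherwise $\mathbf E\,v_i(\bar Q)=0$. Thus the distribution of $\bar Q$ is a splitter of $v$. □

In the rest of this section and in Section 3, $v$ is proper and monotone. We extend it to the real cube $[0,N]^k$ by the interpolation of Lovász [19], and then tilt it slightly:

$$f(P)=\int_0^1 v\big(\lfloor P_1+t\rfloor,\dots,\lfloor P_k+t\rfloor\big)\,dt,\qquad F(P)=f(P)-\varepsilon P. \tag{5}$$

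The integral is an average over at most $k+1$ adjacent integer points, so one evaluation of $F$ costs at most $k+1$ queries. We let $\varepsilon$ and $\delta$ be the largest powers of $1/2$ such that

$$\varepsilon(N+1)<\big((k+2)M\big)^{-(k+2)},\qquad \delta\le\frac{\varepsilon^2}{12k^2M^2}. \tag{6}$$

Put $B=\log_2(N/\delta)=O(k\log(2kM)+\log N)$.

**Lemma 3.** *The function $F$ has the following properties.*

(a) *It satisfies (3). Further, $F_i\ge1$ where $P_i=0$, and $F_i\le-1$ where $P_i=N$.*

(b) $|F_i(P)-F_i(P')|\le3M\|P-P'\|_1$.

(c) *If $P'\ge P$ on $S$ and $P'\le P$ outside $S$, then*
$$F(P)(S)-F(P')(S)\ge\varepsilon\sum_{i\in S}(P'_i-P_i).$$

(d) *If all coordinates of $P$ are multiples of $\delta$, then $F(P)/(\varepsilon\delta)$ is an integer vector with entries of absolute value at most $M'=(M+N)/(\varepsilon\delta)$.*

(e) *There is a point $P^*$ with $F(P^*)=0$.*

*Proof.* For (a) and (c), apply (3), properness and Lemma 1 for each $t$ in (5). For (b), the values $\lfloor P_h+t\rfloor$ and $\lfloor P'_h+t\rfloor$ differ on a set of $t$ of measure at most $|P_h-P'_h|$. Hence $f_i$ has Lipschitz constant $2M$. In (d), the weights in the average (5) are multiples of $\delta$. Finally, (e) follows from (a), (b) and the Poincaré–Miranda theorem. □

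The point $P^*$ is used only in the analysis.

Let $\Lambda_1,\dots,\Lambda_k$ be sets of multiples of $\delta$ in $[0,N]$, each containing $0$ and $N$. A *cell* of the grid $\Lambda_1\times\dots\times\Lambda_k$ is a box $\prod_i[l_i,u_i]$ in which $l_i<u_i$ are consecutive elements of $\Lambda_i$. A distribution on the corners of one cell is *balanced* if $\mathbf E\,F(Q)=0$.

The next lemma is the key to the algorithm.

**Lemma 4.** *Let $\pi$ be a balanced distribution on the corners of a cell $\prod_i[l_i,u_i]$. Then at least one of the following holds.*

(i) *For some $i$, we have $l_i<P^*_i<u_i$ and $u_i-l_i>\delta$.*

(ii) *Some corner $Q$ in the support of $\pi$ satisfies $\|F(Q)\|_\infty\le\varepsilon$.*

*Proof.* Suppose that (i) fails. Obtain $P'$ from $P^*$ by moving each coordinate that lies strictly between $l_i$ and $u_i$ up to $u_i$. Each coordinate moves by at most $\delta$, so $|F_i(P')|\le3Mk\delta$ for all $i$.

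The sets $S=\{i:P'_i\ge u_i\}$ and $T=\{i:P'_i\le l_i\}$ partition the indices, and they do not depend on the choice of a corner. For every corner $Q$, Lemma 3(c) gives

$$F(Q)(S)-F(P')(S)\ge\varepsilon\sum_{i\in S}|P'_i-Q_i|,$$

$$F(P')(T)-F(Q)(T)\ge\varepsilon\sum_{i\in T}|P'_i-Q_i|.$$

We add these and take the expectation. The terms in $F(Q)$ vanish, leaving

$$\varepsilon\,\mathbf E\|Q-P'\|_1\le F(P')(T)-F(P')(S)\le3Mk^2\delta.$$

Thus some $Q$ in the support lies within $\ell_1$-distance $3Mk^2\delta/\varepsilon$ of $P'$. By Lemma 3(b) and (6),

$$|F_i(Q)|\le3Mk\delta+9M^2k^2\delta/\varepsilon\le12M^2k^2\delta/\varepsilon\le\varepsilon.\qquad\square$$

## 3 Refinement method

The main result of the paper is the following.

**Theorem 5.** *Let $v:\{0,\dots,N\}^k\to\mathbf Z^k$ be monotone, with $|v_i|\le M$, and be given by an evaluation oracle. A deterministic algorithm finds a splitter of $v$, with rational probabilities and at most $k+1$ points in its support. The number of queries and the number of bit operations are both polynomial in $k$, $\log N$ and $\log M$.*

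We use two standard facts about linear programs [22]. First, an optimal vertex can be found in polynomial time. Second, suppose that all variables are nonnegative, and that all data are integers of absolute value at most $U$. Suppose also that there are at most $d$ variables, or at most $d$ constraints other than nonnegativity. Then a vertex has at most $d$ nonzero coordinates, and by Cramer's rule

$$\text{a positive optimal value is at least }(dU)^{-d}. \tag{7}$$

The outer loop of the algorithm is as follows. The subroutine **Balance** returns a cell of the current grid and a balanced distribution on its corners.

**Procedure Splitter**

```
1.    Λ_i = {0, N} for i = 1, ..., k;
2.    repeat
2.1.      (C, π) = Balance(Λ_1, ..., Λ_k);
2.2.      if some Q in the support of π has ||F(Q)||_∞ ≤ ε
          then go to 3;
2.3.      for each i such that side i of C is longer than δ,
          add the midpoint of that side to Λ_i;
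      end repeat;
3.    among the distributions on the integer points that are
      averaged in f(Q), return one that minimizes ||E v||_∞;
end;
```

We now describe **Balance**. It sweeps the grid upward from the origin while keeping a distribution with $\mathbf E F\ge0$.

A corner of the current cell $C$ is *low in $i$* if its $i$-th coordinate is the lower end of side $i$. For a distribution $\pi$ on corners, let $\ell_i(\pi)$ be the probability of being low in $i$. Given a set $R$ of corners and a vector $b$, consider the linear system

$$\pi\text{ is a distribution on }R,\qquad \mathbf E_\pi F\ge0,\qquad \ell_i(\pi)\le b_i\quad(i=1,\dots,k). \tag{8}$$

It has $2k+1$ constraints other than nonnegativity. Put $\gamma=1/(k(2k+1))$.

**Procedure Balance($\Lambda_1,\dots,\Lambda_k$)**

```
1.    C = the cell at the origin;  R = {origin};  b = (1, ..., 1);
2.    repeat
2.1.      if, for some i, a distribution on R has E F ≥ 0 and ℓ_i = 0
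          then
              replace C by the next cell in direction i;
              delete from R the points that are not in C;
              b = (1, ..., 1);
          else
2.2.          π = a vertex of (8);  R = the support of π;
2.3.          for each i, let Q^i be a most probable point of R
              among those that are low in i;
2.4.          for each i, add to R the corner obtained from Q^i
              by raising its i-th coordinate;
2.5.          if some distribution on R is balanced
              then return C and that distribution;
2.6.          find an i for which (8) stays feasible when b_i is
              replaced by (1 - γ) b_i, and make this replacement;
          end if;
      end repeat;
end;
```

Every test is a linear program on $O(k)$ corners. Searching for a balanced simplex goes back to Scarf [21]. We do not follow a fixed triangulation, but keep a short convex combination, as Cunningham [7] does for submodular functions. The argument of the next lemma is that of a linear clearing problem [11].

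**Lemma 6.** *Suppose that (8) is feasible and that the test in step 2.1 fails. Then either step 2.5 returns, or the index required in step 2.6 exists.*

*Proof.* Let $\pi$ be the vertex found in step 2.2, and write $\ell_i=\ell_i(\pi)$. Since the test failed, every $\ell_i$ is positive, so $Q^i$ exists. The support of $\pi$ has at most $2k+1$ points, and hence $\pi(Q^i)\ge k\gamma\ell_i$.

For a vector $t$ with $0\le t_i\le\gamma\ell_i$, define $\pi_t$ by moving, for each $i$, probability $t_i$ from $Q^i$ to the corner added for it in step 2.4. Each of the at most $k$ moves out of a corner takes at most a $1/k$ fraction of its probability. Thus $\pi_t$ is a distribution, and $\ell_i(\pi_t)=\ell_i-t_i$.

The set of such $t$ with $\mathbf E_{\pi_t}F\ge0$ is compact and contains $0$. Choose $t$ in it that maximizes $\sum_it_i$.

If $t_i=\gamma\ell_i$ for some $i$, then $\ell_i(\pi_t)\le(1-\gamma)b_i$. The other constraints of (8) still hold, so this $i$ serves in step 2.6.

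Otherwise every $t_i$ can be increased slightly. By (3), increasing $t_i$ does not decrease $\mathbf E F_h$ for $h\ne i$. Maximality therefore forces $\mathbf E_{\pi_t}F_i=0$ for every $i$, and $\pi_t$ is balanced. □

**Proposition 7.** *If each $\Lambda_i$ has at most $r$ elements, then **Balance** returns a balanced distribution after $O(k^5rB)$ iterations. Each iteration makes at most $k$ new evaluations of $F$ and takes time polynomial in $k$ and $B$.*

*Proof.* We first check that (8) is feasible at the start of every iteration. It is feasible initially, since $F(0)\ge0$.

Suppose that the test in step 2.1 succeeds for $i$. The distribution found there lies on the upper face of $C$ in direction $i$. This face is not in the hyperplane $P_i=N$, where $F_i\le-1$. Hence the next cell exists, and the same distribution satisfies (8) in it. If the test fails, Lemma 6 applies.

The cell moves at most $kr$ times. Consider an iteration in which it does not move. For each $i$, the minimum of $\ell_i$ over the distributions on $R$ with $\mathbf EF\ge0$ is positive. By Lemma 3(d) and (7), this minimum is at least

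$$\theta=\big((k+1)M'\big)^{-(k+1)}.$$

Since (8) is feasible, $b_i\ge\theta$ for every $i$.

While the cell stays fixed, each $b_i$ can therefore be reduced at most $1+\gamma^{-1}\ln(1/\theta)=O(k^3B)$ times. So there are $O(k^4B)$ iterations for each cell.

The set $R$ never has more than $3k+1$ points. The data of each linear program are values of $F$ and powers of $1-\gamma$ with exponents $O(k^3B)$. They do not depend on the probabilities found in earlier iterations, so their bit lengths stay polynomial. □

*Proof of Theorem 5.* By Lemma 2, we may assume that $v$ is proper. The gaps between consecutive elements of $\Lambda_i$ arise from $[0,N]$ by repeated halving, and none is shorter than $\delta$.

Consider a round of **Splitter** that does not stop in step 2.2. By Lemma 4, for some $i$ the gap of $\Lambda_i$ containing $P^*_i$ in its interior is halved in step 2.3. This can happen at most $B$ times for each $i$. Thus there are at most $kB+1$ rounds, and each $\Lambda_i$ has at most $kB+2$ elements.

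By Proposition 7, the running time is polynomial. The number of queries is $O(k^9B^3)$.

The point $Q$ that reaches step 3 satisfies $\|f(Q)\|_\infty\le\varepsilon(N+1)$. The minimization in step 3 is a linear program with at most $k+2$ nonnegative variables and integer data bounded by $M$. The weights in (5) show that its optimal value is at most $\varepsilon(N+1)$. By (6) and (7), that value is zero, and the output is a splitter. □

## 4 Exact algorithms for special cases

A splitter is in general a mixture. We now show how to obtain a single threshold vector from it.

**Definition.** A monotone function $v$ has *unit steps* if raising $P_i$ by one lowers $v_i$ by at most one.

**Theorem 8.** *Suppose that $v$ is monotone and has unit steps, and that $v(P)\le0$ for some $P\in\{0,\dots,N-1\}^k$. Then there is a least point $X$ with $v(X)\le0$, and $v_i(X)=0$ whenever $X_i>0$. This point can be found deterministically in time polynomial in $k$, $\log N$ and $\log M$.*

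*Proof.* For the analysis, consider the *ascending process*. It starts at the origin and, while some $v_i\ge1$, raises such a coordinate by one.

By (3), the process never exceeds a point at which $v\le0$. It therefore ends at the least such point $X$, and all $X_i<N$. By (3) and the unit steps, $v_i$ stays nonnegative once coordinate $i$ has been raised. Hence $v_i(X)=0$ whenever $X_i>0$.

Let $K=2(1+kM)^k$. The algorithm finds a splitter of the monotone function $Kv-(1,\dots,1)$ and outputs its most probable point. We show that $Q=X$ with probability more than $1/2$.

Let $T$ be the set of $i$ such that $Q_i>X_i$ somewhere on the support. Every point of the support is at least $X$ on $T$ and at most $X$ outside $T$. By Lemma 1, $v(Q)(T)\le v(X)(T)\le0$.

On the other hand, no index in $T$ is in the bottom case, so $\mathbf E\,v(Q)(T)\ge|T|/K$. Thus $T$ is empty, and $Q\le X$ on the support. In particular the top case does not occur, and $\mathbf E\,v_i(Q)\le1/K$ for all $i$.

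List the coordinates with $X_i>0$ as $j_1,\dots,j_m$, in the order in which the ascending process raises them for the last time. Let $S_r=\{j_1,\dots,j_r\}$, and let $X^r$ be the state just before the last raise of $j_r$. Then $X^r\le X$, it agrees with $X$ on $S_{r-1}$, and its $j_r$-th coordinate is $X_{j_r}-1$. Also, $v(X^r)(S_r)\ge1$.

For a point $Q\le X$, let $\rho(Q)$ be the largest $r$ with $Q_{j_r}<X_{j_r}$, and let $\rho(X)=0$. We bound $v(Q)(S_r)$ in three cases.

* If $\rho(Q)=r$, then $Q\le X^r$ on $S_r$ and $Q=X\ge X^r$ outside $S_r$. Lemma 1 gives $v(Q)(S_r)\ge1$.
* If $\rho(Q)<r$, then $Q\le X$ on $S_r$ and $Q=X$ outside $S_r$. Lemma 1 gives $v(Q)(S_r)\ge v(X)(S_r)=0$.
* If $\rho(Q)>r$, we use $v(Q)(S_r)\ge-kM$.

Put $\sigma_r=\Pr(\rho(Q)\ge r)$. Taking expectations, we obtain

$$\frac kK\ \ge\ (\sigma_r-\sigma_{r+1})-kM\sigma_{r+1}.$$

Since $\sigma_{m+1}=0$, this recurrence gives $\sigma_1<(1+kM)^k/K=1/2$. □

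Our first application is college admission. Each of $n$ students strictly ranks a subset of the $k$ colleges. College $i$ has a quota $q_i\le n$ and gives distinct scores from $\{1,\dots,N-1\}$ to the students. If the scores are ranks, then $N=n+1$.

**Corollary 9.** *The student-optimal stable matching can be found deterministically in $\mathrm{poly}(k,\log N)$ parallel time with $n\cdot\mathrm{poly}(k,\log N)$ work. If each student's list and scores arrive together in a stream, it can be found with $\mathrm{poly}(k,\log N)$ passes and bits of memory, the matching being written out during the last pass.*

*Proof.* Given cutoffs $P$, each student chooses the best listed college $i$ at which his or her score exceeds $P_i$, if there is one. Let $v_i(P)$ be the number of students choosing $i$, minus $q_i$. This function is monotone and has unit steps, and $v\le0$ when all cutoffs are $N-1$. Let $X$ be the point given by Theorem 8.

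We recall why the choices at $X$ form the student-optimal stable matching (compare [2]). If a student prefers $i$ to the choice made, then his or her score at $i$ is at most $X_i$. Hence $X_i>0$, and $i$ is filled with students of higher score. So the matching is stable.

Given any stable matching, let $P_i$ be the highest score at $i$ of a student who prefers $i$ to his or her assignment, or $0$ if there is none. The choices at $P$ reproduce that matching, so $v(P)\le0$ and $X\le P$. Every student is therefore at least as well off at $X$.

One evaluation of $v$ takes $O(\log nk)$ parallel time and $O(nk)$ work, or one pass. Since we can take $M=n<N$, the remaining computation has size $\mathrm{poly}(k,\log N)$. □

In ARRIVAL, each vertex of a directed graph has a first and a second outgoing arc. A train starts at a vertex $o$ and leaves each vertex by its two arcs alternately, beginning with the first. The question is whether it ever reaches a given vertex $d$.

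**Corollary 10.** *ARRIVAL can be decided in deterministic polynomial time.*

*Proof.* We may assume that $o\ne d$ and that there is a path from $o$ to $d$. Merge all vertices with no path to $d$ into one vertex $\bar d$, and stop the train at $d$ or $\bar d$. Let $1,\dots,k$ be the other vertices.

If a vertex is left $m$ times, each of its arcs is used at least $\lfloor m/2\rfloor$ times. By induction on the distance to $d$, each vertex is left fewer than $N=2^{k+2}$ times. In particular, the train stops.

Define $v_i(P)$ as the sum of

* $\lceil P_h/2\rceil$ over the $h$ whose first arc enters $i$,
* $\lfloor P_h/2\rfloor$ over the $h$ whose second arc enters $i$,
* $1$ if $i=o$, and
* $-P_i$.

Raising $P_h$ by one subtracts one from $v_h$ and adds one to at most one coordinate. Thus $v$ is monotone and has unit steps, and $M\le kN+1$.

The ascending process is exactly the run of the train, so $X$ lists the numbers of departures. Theorem 8 finds $X$ in time polynomial in $k$. The train reaches $d$ if and only if these departures use an arc into $d$. □

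Finally, we return to the problem of Section 1.

**Theorem 11.** *Let $\omega_j$ and $\lambda_i$ be positive integers with equal sums. Let each $c_{ij}:\mathbf R\to\mathbf R$ be continuous and piecewise linear with positive slopes, given explicitly by rational data. Then an exact solution of (1), (2), with $y$ integral, can be found in time polynomial in the input length.*

*Proof.* Let $\beta$ be the largest slope. Choose an integer $\Gamma$ of polynomial bit length such that

$$c_{ij}(-\Gamma)<c_{hj}(0)<c_{ij}(\Gamma)\qquad\text{for all }i,h,j.$$

The integer $N$ will be fixed at the end. For $P\in\{-N,\dots,N\}^k$, let the tolls be $g=(\Gamma/N)P$. Send each user to the cheapest server, breaking ties by the smallest index, and let $v_i(P)$ be the load of $i$ minus $\lambda_i$. Then $v$ is monotone and $\sum_iv_i=0$.

Put $K=kN+1$, and use Theorem 5 to find a splitter of the monotone function $w(P)=Kv(P)-P$. Here the bottom case refers to $Q_i=-N$. Note that $\sum_i\mathbf Ew_i=-\sum_i\mathbf EQ_i$.

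Suppose that $i$ is in the top case. Then $\mathbf Ev_i>0$, so at some point of the support a user chooses $i$ at the toll $\Gamma$. All tolls at that point are positive, and hence $Q\ge0$ on the whole support. No index is then in the bottom case, so $\sum_h\mathbf Ew_h\ge0$. This contradicts $\sum_h\mathbf EQ_h\ge N$.

Suppose next that $i$ is in the bottom case. As there is no top case, $\sum_h\mathbf Ew_h\le0$, so $\sum_h\mathbf EQ_h\ge0$. Hence $\mathbf EQ_h>0$ for some $h$, and $Q_h\ge0$ on the whole support. Every user prefers $i$ to $h$, so $\mathbf Ew_h<0$. But $h$ is not in the bottom case, a contradiction.

Thus $\mathbf Ew=0$. It follows that $\sum_i\mathbf EQ_i=0$ and $|\mathbf Ev_i|\le N/K<1/k$.

Join user $j$ to server $i$ if $j$ chooses $i$ at some point of the support. For a set $J$ of users with neighbourhood $I$, the expected loads give $\omega(J)<\lambda(I)+1$. By integrality, $\omega(J)\le\lambda(I)$. A maximum flow therefore gives an integral $y$ that has the marginals in (1) and uses only these pairs.

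Let $\bar g=(\Gamma/N)\mathbf EQ$. Its coordinates sum to zero, and every toll vector in the support is within $\Gamma/N$ of it in each coordinate. Hence $\bar g$ satisfies (2) up to an additive error of $2\beta\Gamma/N$.

For each $i$, choose an interval containing $\bar g_i$ on which all the $c_{ij}$ are linear, with its ends at breakpoints or at $\pm\Gamma$. Minimize $z\ge0$ over the vectors $g$ in these intervals, subject to $\sum_ig_i=0$ and

$$c_{ij}(g_i)\le c_{hj}(g_h)+z\qquad(y_{ij}>0,\ h=1,\dots,k).$$

The optimal value of this linear program is at most $2\beta\Gamma/N$. Its coefficients come from the input and do not involve $N$.

After shifting the variables and clearing denominators, (7) shows that a positive optimal value would be at least $2^{-p}$. Here $p$ is a polynomial in the input length that does not depend on $y$ or on the chosen intervals. Taking $N>2^{p+1}\beta\Gamma$ forces $z=0$. □

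When $n=k$ and all weights and capacities are one, (2) says that no tenant envies the room of another. Any rational total rent can be prescribed by translating the functions $c_{ij}$. Theorem 11 therefore gives exact envy-free rent division in polynomial time for continuous, strictly decreasing, piecewise linear utilities, with negative rents permitted.
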